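# Beyond the $\sqrt T$ Rate in Sketching: Distributed Convex Optimization at the Product of Gaussian Widths

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform bounds for sketched bilinear forms show that $N$ Gaussian measurements preserve all inner products between a parameter set $\Theta$ and a gradient set $\mathcal G$ of unit radius up to an error of order $(w(\Theta)+w(\mathcal G))/\sqrt N$, where $w$ is the Gaussian width. We show that optimization can do quadratically better. Clients holding arbitrary nonsmooth convex losses with subgradients in $\mathcal G$ can minimize their average over $\Theta$ to error $O(w(\Theta)w(\mathcal G)/N)$ by sending $N$ sketched numbers each. For a fixed number of clients, $O(w(\Theta)w(\mathcal G)/\varepsilon)$ bits suffice for accuracy $\varepsilon$, with no logarithmic factor and no dependence on the dimension.

The product of widths is also necessary. For every convex body $\Theta$ and symmetric convex body $\mathcal G$ in $\mathbb R^d$, its value in the best coordinates is, up to $O(\log^4 d)$, the smallest constant $A$ such that $A/\varepsilon$ bits suffice for all $\varepsilon$. For every pair of permutation- and sign-invariant norms, we determine the high-dimensional communication complexity at each accuracy, up to constants. In an arbitrary $d$-dimensional normed space, Lipschitz convex optimization takes $O(d\log d/\varepsilon)$ bits.

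## 1 Introduction

Sketching is a standard way to reduce communication in distributed learning. A client multiplies its gradient $g\in\mathbb R^d$ by a shared random matrix $S\in\mathbb R^{b\times d}$, the server averages the resulting short vectors, and everyone applies $S^\top$ to the average (Song et al., 2023; Shrivastava et al., 2024). An optimization method sees the effect of this compression through the *sketched bilinear form* $\theta^\top S^\top Sg$.

Deb, Li, Shrivastava and Banerjee (2025) bound such forms uniformly over pairs of sets, building on Krahmer et al. (2014). For symmetric sets $\Theta,\mathcal G$ of radius one, their bound is, with constant probability,

$$
\sup_{\theta\in\Theta,\,g\in\mathcal G}|\theta^\top(S^\top S-I)g|\ \lesssim\ \frac{w(\Theta)+w(\mathcal G)}{\sqrt b}+\frac{w(\Theta)w(\mathcal G)}{b}. \tag{1}
$$

They also show that averaging $T$ independent sketches divides the right side by $\sqrt T$. Their application to federated learning suggests that the geometry of $\Theta$ and $\mathcal G$ should determine the cost of training, whatever the ambient dimension.

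This raises a basic question: *how much communication does optimization over a given pair $(\Theta,\mathcal G)$ require?* With $N=bT$ numbers per client, an analysis through (1) gives error $(w(\Theta)+w(\mathcal G))/\sqrt N$ at best. Compressed subgradient methods have the same $1/\sqrt N$ rate. We show that the first term of (1) can be removed. The error of the entire optimization is bounded by the second term alone, with $b$ replaced by the total budget $N$.

Our contributions are the following. Appendix A discusses related work.

1. **A $1/T$ rate for sketched optimization.** For arbitrary nonsmooth convex losses, we give an algorithm whose error after $T$ rounds of $b$-dimensional sketches is at most a constant times $(1+\text{the right side of (1)})/T$. It can be implemented with $O(w(\Theta)w(\mathcal G)\,\varepsilon^{-1}\log m)$ bits for each of $m$ clients (Theorem 3.1).

2. **Applications.** For $\ell_\infty$-Lipschitz losses on the $\ell_1$ ball, the cost falls from $O(\log d/\varepsilon^2)$ bits to the optimal $O(\log d/\varepsilon)$. In every normed space it is nearly linear in $d$. For smooth losses with small Hessian trace, we obtain a dimension-free accelerated rate (Section 4).

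3. **A converse for every pair of bodies.** No protocol improves the constant in the $1/\varepsilon$ rate by more than logarithmic factors, once the coordinates are chosen optimally (Theorem 5.2). The proof uses a two-body form of the $MM^*$ estimate.

4. **Sharp bounds at each accuracy.** For permutation- and sign-invariant norms in high dimension, finding a minimizer costs only a constant factor more than transmitting one (Theorem 5.3).

## 2 Preliminaries

**Notation.** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if this holds in both directions. Logarithms are natural. The Euclidean norm is $|\cdot|$, the unit ball of $\ell_p^d$ is $B_p$, and $Z$ is a standard Gaussian vector. A *sketch* is a $b\times d$ matrix with independent $N(0,1/b)$ entries.

A *convex body* is a compact convex set with nonempty interior. It is *symmetric* if $K=-K$, in which case $|\cdot|_K$ is the norm with unit ball $K$ and $K^\circ$ is the polar body. We write $\mathcal N(U,V)$ for the least number of translates of $V$ that cover $U$.

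**Definition 2.1 (Width and radius).** For a bounded set $U$, let $h_U(x)=\sup_{u\in U}\langle u,x\rangle$ and $w(U)=\mathbb E\,h_U(Z)$. Let $r(U)$ be the radius of the smallest Euclidean ball containing $U$, and put

$$\rho_b(U)^2=3r(U)^2+w(U)^2/b.$$

These quantities are unchanged by taking the closed convex hull. Comparing with two-point subsets gives $r(U)\le\operatorname{diam}U\le\sqrt{2\pi}\,w(U)$, so $\rho_1(U)^2\le 20\,w(U)^2$.

**Definition 2.2 (Smoothness).** A convex $C^2$ function $\Phi$ on $\mathbb R^d$ is *$(L,\tau)$-smooth* if $\nabla^2\Phi(x)\preceq LI$ and $\operatorname{tr}\nabla^2\Phi(x)\le\tau$ for every $x$.

**Definition 2.3 (Communication).** There are $m\ge2$ clients, each linked to a server. All parties know $\Theta$ and $\mathcal G$ and share randomness, and local computation is free. Client $c$ alone knows $f_c$, and $F=\frac1m\sum_c f_c$. On each link, the next speaker and the end of the conversation are determined by the shared randomness and that link's transcript. The *cost* of a protocol is the worst-case number of bits on any one link, counting both directions.

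We write $\mathrm{Bits}_\varepsilon(\Theta,\mathcal G)$ for the least cost of a protocol with the following guarantee. For all losses satisfying Assumption 1 below, with probability at least $2/3$, all clients output the same $\hat\theta\in\Theta$ and $F(\hat\theta)\le\min_\Theta F+\varepsilon$.

The next two classical results are used only in Proposition 4.1 and Theorem 5.2.

**Theorem 2.1 (Sudakov and dual Sudakov; Ledoux and Talagrand, 1991, Section 3.3).** There is an absolute constant $C_0$ such that, for every bounded $U$, every seminorm $\|\cdot\|$ and every $s>0$,

$$\log\mathcal N(U,sB_2)\le \frac{C_0\,w(U)^2}{s^2},\qquad \log\mathcal N\big(B_2,\{x:\|x\|\le s\}\big)\le \frac{C_0(\mathbb E\|Z\|)^2}{s^2}.$$

**Theorem 2.2 (Pisier, 1989, Chapters 2 and 3).** Let $K\subset\mathbb R^d$ be a symmetric convex body.

(a) If $u:\mathbb R^d\to K$ is measurable and $P=\mathbb E[u(Z)Z^\top]$, then $\mathbb E|PZ|_K\lesssim\log(2d)$.

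(b) There is an invertible matrix $A$ with $w(AK)\,w(A^{-\top}K^\circ)\lesssim d\log(2d)$.

Part (a) is Pisier's $K$-convexity bound. Part (b) is the $MM^*$ estimate of Figiel, Tomczak-Jaegermann and Pisier.

## 3 Main Result

**Assumption 1.** The set $\Theta\subset\mathbb R^d$ is compact and convex, and $\mathcal G\subset\mathbb R^d$ is bounded. Each $f_c:\Theta\to\mathbb R$ has a subgradient $g_c(u)\in\mathcal G$ at every $u\in\Theta$. That is, $f_c(\theta)\ge f_c(u)+\langle g_c(u),\theta-u\rangle$ for all $\theta\in\Theta$.

We assume no smoothness and no similarity between clients.

> **Theorem 3.1 (Optimization at the Product of Widths).** Suppose Assumption 1 holds.
>
> (i) For all $b,T\ge1$, there is a $T$-round protocol in which, in each round, every client sends one $b$-dimensional sketched vector and the server returns the average. Its output $\hat\theta\in\Theta$ satisfies
> $$\mathbb E F(\hat\theta)-\min_\Theta F\le\frac{17\,\rho_b(\Theta)\,\rho_b(\mathcal G)}{T}.$$
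> For $b=1$ this is at most $340\,w(\Theta)w(\mathcal G)/T$.
>
> (ii) For every $\varepsilon>0$,
> $$\mathrm{Bits}_\varepsilon(\Theta,\mathcal G)\lesssim\frac{w(\Theta)\,w(\mathcal G)}{\varepsilon}\,\log m .$$

**Remark 3.1.** Up to constants, the bound in (i) is

$$\frac1T\left[r(\Theta)r(\mathcal G)+\frac{w(\Theta)r(\mathcal G)+r(\Theta)w(\mathcal G)}{\sqrt b}+\frac{w(\Theta)w(\mathcal G)}{b}\right].$$

The terms involving $b$ are those of (1), now divided by $T$ in place of $\sqrt T$. Once $b$ exceeds $w^2/r^2$ for both sets, the bound is $O(r(\Theta)r(\mathcal G)/T)$, the rate known for uncompressed messages.

The optimization problem depends only on the pairing between $\Theta$ and $\mathcal G$, whereas the widths depend on a Euclidean structure. We are free to choose that structure, even nonlinearly.

**Definition 3.1 (Width product).** For $\delta\ge0$, let $W_\delta(\Theta,\mathcal G)$ be the infimum of $w(\phi(\Theta))\,w(\psi(\mathcal G))$ over all $n$ and all bounded maps $\phi:\Theta\to\mathbb R^n$, $\psi:\mathcal G\to\mathbb R^n$ such that

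$$|\langle\phi(\theta),\psi(g)\rangle-\langle\theta,g\rangle|\le\delta\qquad\text{for all }\theta\in\Theta,\ g\in\mathcal G.$$

Let $W(\Theta,\mathcal G)=\inf_A w(A\Theta)\,w(A^{-\top}\mathcal G)$, the infimum being over invertible matrices. Then $W_\delta\le W$.

**Theorem 3.2.** For every $\varepsilon>0$, $\ \mathrm{Bits}_\varepsilon(\Theta,\mathcal G)\lesssim \varepsilon^{-1}\,W_{\varepsilon/4}(\Theta,\mathcal G)\log m$.

### 3.1 Proof of Main Result

The proof has four steps. We state the result of each step here, and Appendix B proves and combines them.

**1. Converting width into Hessian trace.** A function with subgradients in $U$ has a close approximation whose Hessian trace is controlled by $w(U)$.

**Lemma 3.3.** Let $U$ be compact and convex with more than one point. Let $f:\mathbb R^d\to\mathbb R$ be convex with $f(x+v)\le f(x)+h_U(v)$ for all $x,v$. For every $\eta>0$ there is a function $f^\eta$ that is $\big(r(U)^2/\eta,\ w(U)^2/\eta\big)$-smooth and satisfies $f-\eta/2\le f^\eta\le f+\eta$.

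We apply this lemma on both sides of the bilinear form. Applied to the losses, it gives the objective. Applied to $h_\Theta$, it gives the mirror map.

**2. Bounding one sketched step.** Apart from its component along $g$, the vector $S^\top Sg$ is conditionally isotropic Gaussian noise. Its norm grows with $d$, but its expected effect on a smooth function depends only on the Hessian trace.

**Lemma 3.4.** Let $\Phi$ be $(L,\tau)$-smooth and let $S$ be a sketch. Let $\xi\in\mathbb R^b$ be independent of $S$, with $\mathbb E\xi=0$ and $\mathbb E|\xi|^2\le\nu^2$. For all $x,g\in\mathbb R^d$ and $a>0$,

$$\mathbb E\,\Phi\big(x-aS^\top(Sg+\xi)\big)\le\Phi(x)-a\langle\nabla\Phi(x),g\rangle+\frac{a^2}{2}\Big(3L+\frac\tau b\Big)\big(|g|^2+\nu^2\big).$$

**3. Coupling the two sides.** The sketching error in a mirror step is proportional to $|g|^2$, and so is the progress of a gradient step. Taking both steps lets the second cancel the first, so no $\sqrt T$ term accumulates.

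> **Algorithm 1 (Sketched coupling).**
> *Input:* functions $H_c$ with average $H$, and parameters $\Lambda,b,T$.
> Let $\Psi$ be given by Lemma 3.3 with $f=h_\Theta$, $U=\Theta$ and $\eta=1$. Put $a_t=t/(4\Lambda\rho_b(\Theta)^2)$, $A_t=a_1+\dots+a_t$, $A_0=0$ and $y_0=z_0=0$. For $t=1,\dots,T$:
>
> 1. Set $v_t=\nabla\Psi(z_{t-1})$ and $x_t=(A_{t-1}y_{t-1}+a_tv_t)/A_t$.
> 2. Draw a fresh shared sketch $S_t$. Client $c$ sends $S_t\nabla H_c(x_t)$.
> 3. The server returns $S_tg_t+\xi_t$, where $g_t=\nabla H(x_t)$ and $\xi_t$ is a rounding error.
> 4. With $\hat g_t=S_t^\top(S_tg_t+\xi_t)$, set $y_t=x_t-\hat g_t/\Lambda$ and $z_t=z_{t-1}-a_t\hat g_t$.

**Theorem 3.5.** Let $\Theta$ have more than one point, let $H$ be $(L,\tau)$-smooth, and let $\Lambda\ge3L+\tau/b$ be positive. Suppose each $\xi_t$ is independent of $S_t$ and the past jointly, with $\mathbb E\xi_t=0$ and $\mathbb E|\xi_t|^2\le\nu^2$. Then, for every $\theta\in\Theta$,

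$$\mathbb EH(y_T)-H(\theta)+\frac1{4\Lambda}\sum_{t=1}^T\frac{t^2}{T^2}\,\mathbb E|g_t|^2\ \le\ \frac{12\Lambda\rho_b(\Theta)^2}{T^2}+\frac{3T\nu^2}{4\Lambda}.$$

The iterates can leave $\Theta$. An exact penalty whose subgradients lie in $-\operatorname{conv}\mathcal G$ restores feasibility, and this gives part (i).

**4. Passing from real numbers to bits.** The sum on the left of Theorem 3.5 shows that the averaged gradient is usually small, even if the individual gradients are large. It therefore suffices for clients to send the low-order digits of their messages. The next lemma handles the fact that nobody knows in advance how many digits are needed.

**Lemma 3.6.** Suppose that, for every integer sequence $k$ of length less than $T$, client $c$ knows an integer $n_c(k)$. Define $N_t=\sum_c n_c(N_1,\dots,N_{t-1})$ for $t\le T$. There is a protocol, proceeding in steps of $O(\log m)$ bits per link, in which all parties maintain a common guess of $(N_1,\dots,N_T)$. The expected number of steps until the guess becomes permanently correct is at most

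$$3\sum_{t=1}^T\big(2+\log^+(|N_t|/m)\big).$$

## 4 Applications

In this section the number of clients is fixed.

### 4.1 Structured Parameter and Gradient Sets

Standard width estimates and Theorem 3.1 give the following bounds.

| $\Theta$ | $\mathcal G$ | Bits for accuracy $\varepsilon$ |
|---|---|---|
| $B_1$ | $B_1$ | $O(\log d/\varepsilon)$ |
| convex hull of $n$ unit vectors | convex hull of $n$ unit vectors | $O(\log n/\varepsilon)$ |
| $B_1$ | $B_2$ | $O(\sqrt{d\log d}/\varepsilon)$ |
| $[0,1]^d$ | $B_1$ | $O(d\sqrt{\log d}/\varepsilon)$ |
| $n\times n$ nuclear norm ball | $n\times n$ nuclear norm ball | $O(n/\varepsilon)$ |

For comparison, the projected subgradient method with one sampled coordinate per step uses $O(\log d/\varepsilon^2)$ bits in the first row and $O(d\log d/\varepsilon^2)$ bits in the fourth.

### 4.2 Arbitrary Norms

**Proposition 4.1.** Let $K$ be the unit ball of any norm on $\mathbb R^d$. For convex losses that are $1$-Lipschitz in this norm,

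$$\mathrm{Bits}_\varepsilon(K,K^\circ)\lesssim d\log(2d)/\varepsilon.$$

This follows from Theorems 3.2 and 2.2(b). Proposition 5.1 below and a comparison of volumes show that $\Omega(d)$ bits are necessary for $\varepsilon\le1/8$. Thus, at fixed accuracy, the communication complexity is nearly linear in $d$ for every norm. The general-purpose cutting-plane approach uses about $d^2$ bits.

### 4.3 Anisotropic Hessians

Suppose $F$ is itself $(L,\tau)$-smooth on $\mathbb R^d$ and the losses are differentiable. For convex losses, this holds with $\tau=\kappa L$ under the anisotropic Hessian assumption of Deb et al. (2025). Since we may take $L\le\tau$, Theorem 3.5 with $b=1$ and $\nu=0$ gives

$$\mathbb EF(y_T)-\min_\Theta F\lesssim\frac{\tau\,w(\Theta)^2}{T^2}.$$

Here the output is unconstrained and $\Theta$ is the set of competitors.

If a minimizer lies in $B_1$, then $O(\sqrt{\tau\log d/\varepsilon})$ directional derivatives suffice. Because one can always take $\tau\le dL$, this contains the $O(\sqrt{dL\log d/\varepsilon})$ bound of Dvurechensky et al. (2018) for exact derivatives. Up to the logarithm, it is the square root of the $O(\tau/\varepsilon)$ bound of Yue et al. (2023).

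## 5 Lower Bounds

From now on, $\Theta$ is a convex body and $\mathcal G$ is a symmetric convex body. The losses are then $1$-Lipschitz in the norm $\|x\|=h_{\mathcal G}(x)$. Put

$$\mathcal H(\delta)=\log\mathcal N(\Theta,\delta\mathcal G^\circ),\qquad E(\Theta,\mathcal G)=\sup_{\delta>0}\delta\,\mathcal H(\delta).$$

The entropy $\mathcal H(\delta)$ is the cost of describing one parameter to accuracy $\delta$. The usual packing argument shows that every protocol pays this cost.

**Proposition 5.1.** For every $\varepsilon>0$, $\ \mathrm{Bits}_\varepsilon(\Theta,\mathcal G)\ge\frac12\mathcal H(4\varepsilon)$.

### 5.1 Every Pair of Convex Bodies

> **Theorem 5.2 (The Width Product Is Necessary).** For every convex body $\Theta$ and symmetric convex body $\mathcal G$ in $\mathbb R^d$,
> $$\frac{W(\Theta,\mathcal G)}{\log^4(2d)}\ \lesssim\ E(\Theta,\mathcal G)\ \lesssim\ \sup_{\varepsilon>0}\ \varepsilon\,\mathrm{Bits}_\varepsilon(\Theta,\mathcal G)\ \lesssim\ W(\Theta,\mathcal G)\log m .$$

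**Remark 5.1.** The theorem applies to all interactive protocols, whether or not they use sketches. One consequence involves no Euclidean structure at all: if a parameter can be described to every accuracy $\delta$ with $A/\delta$ bits, then an $\varepsilon$-minimizer can be found with $O(A\varepsilon^{-1}\log^4(2d)\log m)$ bits.

The supremum over $\varepsilon$ cannot be dropped. For fixed $d$ and $\varepsilon\to0$, cutting-plane methods have polylogarithmic dependence on $1/\varepsilon$.

### 5.2 Invariant Norms

Suppose both bodies are invariant under permutations and sign changes of the coordinates. This includes $\ell_p$, Orlicz, Lorentz and top-$k$ balls. Write $x^*$ for the nonincreasing rearrangement of $(|x_i|)$, and put

$$\beta_s=\max_{\theta\in\Theta,\,g\in\mathcal G}\ \sum_{i>s}\theta_i^*g_i^* .$$

**Theorem 5.3.** For every such pair and every integer $1\le s\le d/10^4$,

$$\mathrm{Bits}_{40\beta_s}(\Theta,\mathcal G)\lesssim s\log d\,\log m,\qquad \mathrm{Bits}_{\beta_s/32}(\Theta,\mathcal G)\ge\tfrac12\mathcal H(\beta_s/8)\gtrsim s\log(d/s).$$

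For fixed $m$ and $s\le d^{0.99}$, the two bounds match up to constant factors in the cost and the accuracy.

**Corollary 5.4.** Fix $m$ and $1\le p<q\le\infty$, and let $\alpha=1/p-1/q$. For sufficiently large $d$ and $d^{-\alpha/2}\le\varepsilon\le1/128$, the communication complexity of minimizing convex losses that are $1$-Lipschitz in $\ell_q$ over $B_p$ is of order $\varepsilon^{-1/\alpha}\log d$. The constants depend only on $m,p,q$.

## 6 Conclusion

The product of two Gaussian widths, which is the lower-order term in the deviation of a sketched bilinear form, governs the communication needed for convex optimization. It yields a $1/N$ error rate for arbitrary convex losses, and the constant in that rate is optimal up to logarithms for every convex parameter body and symmetric gradient body. Three questions remain open here: the complexity at each individual accuracy for general pairs, the necessity of the factor $\log m$, and the local computation needed to attain the bound.

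## A Related Works

**Communication in convex optimization.** Tsitsiklis and Luo (1987) introduced the two-party problem. They proved a packing lower bound of order $d\log(1/\varepsilon)$ and an upper bound of $d^2$ times logarithms. Alistarh and Korhonen (2020) give lower bounds for many parties. Vempala et al. (2019) and Ghadiri et al. (2024) study regression, linear programming and related problems. These bounds are stated in terms of the dimension.

Arjevani and Shamir (2015) and Scaman et al. (2018) count rounds of $d$-dimensional messages, and the latter attain $O(1/\varepsilon)$ rounds for Euclidean Lipschitz losses. Mayekar and Tyagi (2020) study the precision per gradient needed to retain the rates of stochastic subgradient methods. Bullins et al. (2026) determine, up to logarithms, the number of full subgradient evaluations in the settings of Corollary 5.4. We know of no earlier bound on the communication of optimization by $w(\Theta)w(\mathcal G)/\varepsilon$.

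**Sketched gradient methods.** Yue et al. (2023) and Shrivastava et al. (2024) use the Hessian trace to control a sketched step. Lemma 3.4 is a version of that idea that needs only a pointwise trace bound. The federated theorem of Deb et al. (2025) concerns smooth, possibly nonconvex losses under the Polyak–Łojasiewicz condition, and its bound contains a term that does not decay with $T$. Our results require convexity.

**Techniques.** The coupling in Algorithm 1 follows Nesterov (2005) and Allen-Zhu and Orecchia (2017). Its closest predecessor is the method of Dvurechensky et al. (2018), which combines a Euclidean random-direction step with an $\ell_1$ mirror step. Gaussian smoothing of losses appears in Duchi et al. (2012), and Gaussian smoothing of a support function as a mirror potential appears in Abernethy et al. (2014). What is new is to use the same smoothing on both sets, so that each contributes only its width.

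Lemma 3.6 combines modular quantization (as in Davies et al., 2021), hashing of sums (see Viola, 2015) and the backtracking walk of Feige et al. (1994). The proof of Theorem 5.2 adapts the variational proof of the $MM^*$ estimate. The entropy bound in Theorem 5.3 goes back to Schütt (1984) and Edmunds and Netrusov (1998). We prove it for completeness, and the new part of that theorem is the matching protocol.

## B Detailed Proof of Main Result

### B.1 Proof of Lemma 3.3

The hypothesis implies that the conjugate $f^*$ is infinite outside $U$. Hence $f(x)=\max_{u\in U}\{\langle u,x\rangle-f^*(u)\}$. Write $r=r(U)$ and $w=w(U)$, and let $u_0$ be the center of the smallest ball containing $U$. Define

$$\tilde f(x)=\max_{u\in U}\Big\{\langle u,x\rangle-f^*(u)-\frac{\eta}{2r^2}|u-u_0|^2\Big\},\qquad f^\eta(x)=\mathbb E\tilde f(x+\sigma Z),\qquad\sigma=\frac\eta w .$$

Then $f-\eta/2\le\tilde f\le f$. The function $\tilde f$ is the conjugate of a closed $(\eta/r^2)$-strongly convex function. It is therefore differentiable, and its gradient is the maximizer, which lies in $U$ and is $(r^2/\eta)$-Lipschitz in $x$.

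Jensen's inequality and $\tilde f(x+\sigma Z)\le\tilde f(x)+\sigma h_U(Z)$ give $\tilde f\le f^\eta\le\tilde f+\eta$. The function $f^\eta$ is smooth and convex, and its gradient is also $(r^2/\eta)$-Lipschitz. Finally, Gaussian integration by parts gives

$$\operatorname{tr}\nabla^2f^\eta(x)=\sigma^{-1}\,\mathbb E\langle\nabla\tilde f(x+\sigma Z),Z\rangle\le w/\sigma=w^2/\eta.\qquad\blacksquare$$

### B.2 Proof of Lemma 3.4

For $\sigma\ge0$, integration by parts gives $\frac{d}{d\sigma}\mathbb E\Phi(y+\sigma Z)=\sigma\,\mathbb E\operatorname{tr}\nabla^2\Phi(y+\sigma Z)\le\sigma\tau$. Together with Jensen's inequality, this shows that for every orthogonal projection $\Pi$,

$$\mathbb E\Phi(y+\sigma\Pi Z)\le\mathbb E\Phi(y+\sigma Z)\le\Phi(y)+\tau\sigma^2/2.\tag{2}$$

Write $g=|g|e$ with $|e|=1$. Put $\Pi=I-ee^\top$, $s=Se$ and $u=Sg+\xi=|g|s+\xi$. Then

$$S^\top u=\langle s,u\rangle e+(S\Pi)^\top u.$$

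The matrix $S\Pi$ is independent of $(s,\xi)$. Given $(s,\xi)$, the last term is therefore distributed as $b^{-1/2}|u|\,\Pi Z$. Applying (2) conditionally, and then $\nabla^2\Phi\preceq LI$, we get

$$\mathbb E\big[\Phi(x-aS^\top u)\mid s,\xi\big]\le\Phi(x)-a\langle s,u\rangle\langle\nabla\Phi(x),e\rangle+\frac{a^2}2\Big(L\langle s,u\rangle^2+\frac\tau b|u|^2\Big).$$

Since $s\sim N(0,I_b/b)$ is independent of the centered vector $\xi$,

$$\mathbb E\langle s,u\rangle=|g|,\qquad \mathbb E\langle s,u\rangle^2\le\Big(1+\frac2b\Big)|g|^2+\frac{\nu^2}b,\qquad\mathbb E|u|^2\le|g|^2+\nu^2 .$$

Taking expectations proves the lemma. $\blacksquare$

### B.3 Proof of Theorem 3.5

Write $\rho=\rho_b(\Theta)$ and define

$$P_t=A_t\big(H(y_t)-H(\theta)\big)+\Psi(z_t)-\langle z_t,\theta\rangle .$$

The gradients of $H$ and $\Psi$ are Lipschitz, so all iterates have finite second moments and $P_t$ is integrable. Since $h_\Theta-\frac12\le\Psi\le h_\Theta+1$,

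$$P_0\le1,\qquad P_T\ge A_T\big(H(y_T)-H(\theta)\big)-\tfrac12.\tag{3}$$

Let $\mathbb E_t$ denote expectation conditional on the rounds before $t$. The function $\Psi$ is $(r(\Theta)^2,w(\Theta)^2)$-smooth. Applying Lemma 3.4 to $H$ and to $\Psi-\langle\cdot,\theta\rangle$ gives

$$\mathbb E_tH(y_t)\le H(x_t)-\frac{|g_t|^2-\nu^2}{2\Lambda},\tag{4}$$

$$\mathbb E_t\big[\Psi(z_t)-\langle z_t,\theta\rangle\big]\le\Psi(z_{t-1})-\langle z_{t-1},\theta\rangle-a_t\langle g_t,v_t-\theta\rangle+\frac{a_t^2\rho^2}{2}\big(|g_t|^2+\nu^2\big).\tag{5}$$

Convexity of $H$ and the definition of $x_t$ give

$$A_t\big(H(x_t)-H(\theta)\big)-A_{t-1}\big(H(y_{t-1})-H(\theta)\big)\le\langle g_t,\,A_tx_t-A_{t-1}y_{t-1}-a_t\theta\rangle=a_t\langle g_t,v_t-\theta\rangle.\tag{6}$$

We have $A_t=t(t+1)/(8\Lambda\rho^2)$, so $a_t^2\rho^2\le A_t/(2\Lambda)$. Adding $A_t$ times (4) to (5) and (6) yields

$$\mathbb E_tP_t-P_{t-1}\le-\frac{A_t}{4\Lambda}|g_t|^2+\frac{3A_t}{4\Lambda}\nu^2 .$$

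Sum over $t$, use (3), and divide by $A_T$. The theorem follows from $3/(2A_T)\le12\Lambda\rho^2/T^2$ and $t^2/T^2\le A_t/A_T\le1$. $\blacksquare$

### B.4 Proof of Lemma 3.6

Set $n_c(k)=0$ for sequences of length at least $T$. Regard the finite integer sequences as the nodes of a tree rooted at the empty sequence. Call $k=(k_1,\dots,k_j)$ *correct* if $k_i=\sum_cn_c(k_1,\dots,k_{i-1})$ for all $i\le j$. The correct nodes form a single path, which passes through $(N_1,\dots,N_T)$.

Let $q$ be the least power of two with $q\ge16m$. The parties walk on the tree from the root, keeping at each node a counter that starts at zero. Their guess is the current node, truncated or padded with zeros to length $T$. One step at the node $k$ has two parts.

*Test.* Draw fresh shared uniform variables $\alpha_1,\dots,\alpha_j\in[0,1)$. Client $c$ computes the fractional part $X_c$ of $\sum_i\alpha_in_c(k_1,\dots,k_{i-1})$ and sends $\lfloor qX_c\rfloor$. The server accepts if

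$$q^{-1}\sum_c\lfloor qX_c\rfloor-\sum_i\alpha_ik_i$$

is within $m/q$ of an integer, and it broadcasts its decision.

*Move.* On rejection, the parties move to the parent of $k$. On acceptance, they increase the counter at $k$ by one, say to $i$. Each client sends the $i$-th lowest base-$q$ digit of $n_c(k)\bmod q^i$. The server has kept the earlier digits, so it knows $\sum_cn_c(k)\bmod q^i$, and it broadcasts the $i$-th digit of this residue. All parties now know the residue. They append to $k$ its representative in $[-q^i/2,q^i/2)$.

A step costs at most $3\log_2q+1$ bits per link.

Let $D=\sum_cX_c-\sum_i\alpha_ik_i$, which differs from the tested quantity by less than $m/q$. At a correct node, $D$ is an integer, so the test accepts. At an incorrect node, $D$ equals, modulo one, a nonzero integer combination of the $\alpha_i$. It is then uniform modulo one, and the test accepts with probability at most $4m/q\le1/4$.

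Consequently, the walk never moves from a correct node to its parent. At an incorrect node, its depth has conditional drift at most $-1/2$. After moving from a correct node to an incorrect child, it therefore returns within two steps in expectation.

At the correct node of depth $t-1$, the first correct move occurs when the counter reaches

$$J_t=\min\{i\ge1:N_t\in[-q^i/2,q^i/2)\}.$$

The expected time to reach $(N_1,\dots,N_T)$ is thus at most $3\sum_tJ_t$, and the guess never changes afterwards. Since $q^i/2\ge8m\,e^{i-1}$, we have $J_t\le2+\log^+(|N_t|/m)$. $\blacksquare$

### B.5 Proof of Theorem 3.1

Replace $\mathcal G$ by its closed convex hull. Let $\theta_*$ minimize $F$, which is Lipschitz on $\Theta$.

**A bound without communication.** Fix $g_0\in\mathcal G$, and let $\theta_0$ minimize $\langle g_0,\cdot\rangle$ over $\Theta$. If $\bar g\in\mathcal G$ is a subgradient of $F$ at $\theta_0$, then

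$$F(\theta_0)-F(\theta_*)\le\langle\bar g-g_0,\theta_0-\theta_*\rangle\le2\pi\,w(\Theta)w(\mathcal G).$$

We may therefore assume that both widths are positive and, in part (ii), that $\varepsilon<2\pi w(\Theta)w(\mathcal G)$.

**Removing the constraint.** For $x\in\mathbb R^d$, define

$$\bar f_c(x)=\sup_{u\in\Theta}\{f_c(u)+\langle g_c(u),x-u\rangle\},\qquad p(x)=\min_{\theta\in\Theta}h_{\mathcal G}(\theta-x).$$

Let $\mathrm{pr}(x)$ be the minimizer of least Euclidean norm in the definition of $p(x)$. Both functions are finite and convex. On $\Theta$ we have $\bar f_c=f_c$ and $p\le0$. Moreover,

$$\bar f_c(x+v)\le\bar f_c(x)+h_{\mathcal G}(v),\qquad p(x+v)\le p(x)+h_{\mathcal G}(-v).$$

The first inequality gives $f_c(\mathrm{pr}(x))\le\bar f_c(x)+p(x)$. Together, the two show that Lemma 3.3 applies to $\bar f_c+p$ with $U=\mathcal G-\mathcal G$, for which $\rho_b(U)\le2\rho_b(\mathcal G)$. Set

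$$R=\frac{\rho_b(\Theta)\rho_b(\mathcal G)}T,\qquad\eta=6R,\qquad H_c=(\bar f_c+p)^\eta,\qquad\Lambda=\frac{4\rho_b(\mathcal G)^2}{\eta}.$$

Client $c$ can form $H_c$ by itself. The average $H$ satisfies the hypothesis of Theorem 3.5, and for every $x$,

$$F(\mathrm{pr}(x))-F(\theta_*)\le H(x)-H(\theta_*)+\tfrac32\eta .$$

Run Algorithm 1 and output $\hat\theta=\mathrm{pr}(y_T)$. Since $\frac32\eta=9R$ and $12\Lambda\rho_b(\Theta)^2/T^2=8R$, Theorem 3.5 gives

$$\mathbb E\big[F(\hat\theta)-F(\theta_*)\big]+\frac1{4\Lambda}\sum_{t=1}^T\frac{t^2}{T^2}\mathbb E|g_t|^2\le17R+\frac{3T\nu^2}{4\Lambda}.\tag{7}$$

Taking $\nu=0$ proves part (i).

**Quantization.** Now take $b=1$ and $\nu^2=4\Lambda R/T$. We use subtractive dithering. Let $u_{c,t}$ be independent shared uniform variables on $[0,1)$, and put

$$n_{c,t}=\big\lfloor S_t\nabla H_c(x_t)/\nu+u_{c,t}\big\rfloor,\qquad N_t=\sum_cn_{c,t}.$$

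Consider the *ideal run* of Algorithm 1, in which the parties learn each $N_t$ and use

$$\frac\nu m\Big(N_t-\sum_c\big(u_{c,t}-\tfrac12\big)\Big)=S_tg_t+\xi_t$$

as the server's reply.

Given $S_t$ and the past, the fractional parts of the numbers $S_t\nabla H_c(x_t)/\nu+u_{c,t}$ are independent and uniform. Hence $\xi_t$ is an average of $m$ independent uniform variables on $(-\nu/2,\nu/2]$, and it is independent of $S_t$ and the past. Inequality (7) therefore applies, with right side $20R$.

Both terms on the left of (7) are nonnegative. Using Cauchy–Schwarz for the second, we obtain

$$\mathbb E\big[F(\hat\theta)-F(\theta_*)\big]\le20R,\qquad\sum_{t=1}^T\frac tT\,\mathbb E|g_t|\le\sqrt{80\,T\Lambda R}\le5T\nu.\tag{8}$$

**Counting bits.** Rounding changes each summand by less than one, so $|N_t|/m\le1+|S_tg_t|/\nu$. It follows that

$$\log^+\frac{|N_t|}m\le\log\frac Tt+\frac tT\cdot\frac{|S_tg_t|}{\nu}.$$

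We have $\sum_t\log(T/t)\le T$ and $\mathbb E|S_tg_t|\le\mathbb E|g_t|$. By (8),

$$\mathbb E\sum_{t=1}^T\big(2+\log^+(|N_t|/m)\big)\le8T .$$

Condition on all sketches and dithers. Any integers $k_1,\dots,k_{t-1}$, used in place of $N_1,\dots,N_{t-1}$, determine a point $x_t$ and hence an integer $n_c(k)$ known to client $c$. Lemma 3.6 applies to these integers. Averaging over the conditioning, its protocol finds the sums of the ideal run within $24T$ steps in expectation.

Stop that protocol after $240T$ steps, and compute the output from the current guess. By Markov's inequality, the output agrees with that of the ideal run with probability at least $0.9$. By (8), the ideal run has error at most $200R\le4000\,w(\Theta)w(\mathcal G)/T$ with probability at least $0.9$.

Choose $T=\lceil4000\,w(\Theta)w(\mathcal G)/\varepsilon\rceil$. The protocol then succeeds with probability at least $0.8$, and its worst-case cost is $O(T\log m)$. This proves part (ii). $\blacksquare$

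### B.6 Proof of Theorem 3.2

Let $\phi,\psi$ be as in Definition 3.1 with $\delta=\varepsilon/4$. Let $\Theta'$ and $\mathcal G'$ be the closed convex hulls of their images. Client $c$ forms

$$f'_c(x)=\sup_{u\in\Theta}\big\{f_c(u)-\langle g_c(u),u\rangle+\langle\psi(g_c(u)),x\rangle\big\}.$$

This is a finite convex function on $\mathbb R^n$ whose subgradients lie in $\mathcal G'$. Let $F'$ be the average of the $f'_c$.

If $x=\sum_i\lambda_i\phi(\theta_i)$ is a finite convex combination and $\theta=\sum_i\lambda_i\theta_i$, then $|\langle\psi(g),x\rangle-\langle g,\theta\rangle|\le\delta$ for all $g\in\mathcal G$. Hence $|F'(x)-F(\theta)|\le\delta$. In particular, $\min_{\Theta'}F'\le\min_\Theta F+\delta$.

Use Theorem 3.1(ii) to find a $\delta$-minimizer $\hat x$ of $F'$ over $\Theta'$. By a rule fixed in advance, choose a finite convex combination $x$ with $|x-\hat x|\,\sup_g|\psi(g)|\le\delta$, and output the corresponding $\theta$. Then

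$$F(\theta)\le F'(\hat x)+2\delta\le\min_\Theta F+4\delta .$$

The cost is $O\big(w(\phi(\Theta))\,w(\psi(\mathcal G))\,\varepsilon^{-1}\log m\big)$. Taking the infimum over $\phi,\psi$ completes the proof. $\blacksquare$

## C Proofs for Section 5

### C.1 Proof of Proposition 5.1

Let $\mathcal P\subset\Theta$ be a maximal set whose pairwise distances in $\|\cdot\|$ exceed $4\varepsilon$. Then $\log|\mathcal P|\ge\mathcal H(4\varepsilon)$, and we may assume $|\mathcal P|\ge2$.

Draw $\theta$ uniformly from $\mathcal P$. Let $f_1=0$, and let $f_c=\|\cdot-\theta\|$ for $c\ge2$. These losses satisfy Assumption 1. Every $\varepsilon$-minimizer of $F$ is within $2\varepsilon$ of $\theta$, and so it identifies $\theta$.

For fixed randomness, client 1 has at most $2^B$ possible outputs in a protocol of cost $B$. Thus $2^B/|\mathcal P|\ge2/3$, and $B\ge\log_2(2|\mathcal P|/3)\ge\frac12\log|\mathcal P|$. $\blacksquare$

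### C.2 Proof of Theorem 5.2

The second and third inequalities follow from Proposition 5.1 and Theorem 3.2. It remains to prove the first.

Write $E=E(\Theta,\mathcal G)$ and $K=\Theta-\Theta$. Then $w(AK)=2w(A\Theta)$ for every $A$, and

$$\log\mathcal N(K,\delta\mathcal G^\circ)\le2\mathcal H(\delta/2)\le4E/\delta.\tag{9}$$

**Optimal coordinates.** The function $A\mapsto w(AK)w(A^{-\top}\mathcal G)$ is continuous and invariant under scaling. Since both bodies contain a ball, it is at least a positive multiple of $\|A\|_{\rm op}\|A^{-1}\|_{\rm op}$. It therefore attains its minimum. Replacing $(K,\mathcal G)$ by $(AK,A^{-\top}\mathcal G)$ preserves (9), so we may assume that the minimum is attained at the identity. Put $M=w(K)w(\mathcal G)=2W(\Theta,\mathcal G)$.

Support functions are differentiable almost everywhere, with gradients in the corresponding bodies. Define

$$P=\mathbb E[\nabla h_K(Z)Z^\top],\qquad Q=\mathbb E[\nabla h_{\mathcal G}(Z)Z^\top].$$

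The matrix $P$ is the Hessian at zero of the convex function $x\mapsto\mathbb Eh_K(x+Z)$. It is therefore symmetric and positive semidefinite, and $\operatorname{tr}P=w(K)$. The same holds for $Q$, with $\operatorname{tr}Q=w(\mathcal G)$.

For a symmetric matrix $B$, differentiate $w(e^{tB}K)\,w(e^{-tB}\mathcal G)$ at $t=0$. By dominated convergence and minimality,

$$w(\mathcal G)\operatorname{tr}(BP)=w(K)\operatorname{tr}(BQ).$$

Hence $P/w(K)=Q/w(\mathcal G)=:\Sigma$. Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $\Sigma$. Then

$$\sum_k\lambda_k=1,\qquad QP=M\Sigma^2 .$$

**Covering an ellipsoid.** By Theorem 2.2(a), there is $\kappa\lesssim\log(2d)$ such that

$$\mathbb E|PZ|_K\le\kappa,\qquad w(Q\mathcal G^\circ)=\mathbb E|QZ|_{\mathcal G}\le\kappa.$$

Apply Theorem 2.1 to the seminorm $|P\cdot|_K$ and to the set $Q\mathcal G^\circ$. For every $s>0$,

$$\log\mathcal N(PB_2,sK)\le C_0\kappa^2/s^2,\qquad\log\mathcal N(Q\mathcal G^\circ,sB_2)\le C_0\kappa^2/s^2 .$$

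Cover $PB_2$ by translates of $sK$, and cover each of these by translates of $s\delta\mathcal G^\circ$. Then apply $Q$, and cover each image by balls of radius $s^2\delta$. With (9), this gives

$$\log\mathcal N(M\Sigma^2B_2,\ s^2\delta B_2)\le\frac{2C_0\kappa^2}{s^2}+\frac{4E}\delta .$$

Fix $k\le d$, and choose $s^2=2C_0\kappa^2/k$ and $\delta=4E/k$. The right side becomes $2k$.

The projection of $M\Sigma^2B_2$ onto the span of the first $k$ eigenvectors contains a $k$-dimensional ball of radius $M\lambda_k^2$. Comparing volumes in that subspace gives

$$M\lambda_k^2\le e^2s^2\delta=8e^2C_0\,\kappa^2E/k^2 .$$

Take square roots and sum over $k$. Since $\sum_k\lambda_k=1$, we get $\sqrt M\lesssim\kappa\sqrt E\,(1+\log d)$. Therefore $W(\Theta,\mathcal G)\lesssim E\log^4(2d)$. $\blacksquare$

### C.3 Proof of Theorem 5.3

Put

$$\mu_\Theta=\max_{\theta\in\Theta}\sum_{i\le s}\theta_i^*,\qquad\mu_{\mathcal G}=\max_{g\in\mathcal G}\sum_{i\le s}g_i^*.$$

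Both bodies are closed under setting coordinates to zero and under averaging over permutations. So $\Theta$ contains the vector with $2s$ entries equal to $\mu_\Theta/(2s)$ and all other entries zero, and likewise for $\mathcal G$. Testing the definition of $\beta_s$ on these two vectors gives

$$\mu_\Theta\,\mu_{\mathcal G}\le4s\beta_s.\tag{10}$$

**Upper bound.** Let $\phi=\psi$ be the map that keeps the $s$ largest coordinates in absolute value and sets the others to zero. By the rearrangement inequality and (10),

$$|\langle\theta-\phi(\theta),g\rangle|\le\sum_{j=1}^{d-s}\theta^*_{s+j}\,g_j^*\le\theta_s^*\sum_{j\le s}g_j^*+\sum_{j>s}\theta_j^*g_j^*\le\frac{\mu_\Theta\mu_{\mathcal G}}s+\beta_s\le5\beta_s .$$

Since $\phi(\theta)\in\Theta$, the same argument gives $|\langle\phi(\theta),g-\psi(g)\rangle|\le5\beta_s$. The pair $(\phi,\psi)$ therefore has error at most $10\beta_s$.

Also, $w(\phi(\Theta))\le\mu_\Theta\,\mathbb E\|Z\|_\infty\le\mu_\Theta\sqrt{2\log(2d)}$, and likewise for $\mathcal G$. By (10), $W_{10\beta_s}\le8s\beta_s\log(2d)$. Theorem 3.2 with $\varepsilon=40\beta_s$ gives the upper bound.

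**Lower bound.** We construct a random point $X\in\Theta$ such that, for an independent copy $X'$ and an absolute constant $c>0$,

$$\mathbb P\big(\|X-X'\|\le\beta_s/4\big)\le e^{-cs\log(d/s)}.\tag{11}$$

This suffices. If $\Theta$ is partitioned into $n$ sets of diameter at most $\beta_s/4$, then $X$ and $X'$ fall in the same set with probability at least $1/n$. So (11) gives $\mathcal H(\beta_s/8)\ge cs\log(d/s)$, and Proposition 5.1 finishes the proof.

Choose nonnegative, nonincreasing $\theta\in\Theta$ and $g\in\mathcal G$ that attain $\beta_s$. The numbers $a_i=\theta_ig_i$ are nonincreasing, and $\sum_{i>s}a_i=\beta_s$. Let $k=\lceil\sqrt{sd}\,\rceil$. One of the following two cases holds.

*Case 1: $A:=\sum_{i>s+k}a_i\ge\beta_s/2$.* Every term of this sum is at most $\beta_s/k$. Let $X=\sum_{i>s+k}\sigma_i\theta_ie_i$, with independent uniform signs $\sigma_i$. Testing against $\sum_{i>s+k}\sigma_ig_ie_i\in\mathcal G$ gives

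$$\|X-X'\|\ge2\sum_{i>s+k}a_i\mathbf 1\{\sigma_i\ne\sigma_i'\}.$$

By Hoeffding's inequality,

$$\mathbb P(\|X-X'\|\le A/2)\le\exp\Big(-\frac{A^2}{8\sum_{i>s+k}a_i^2}\Big)\le e^{-k/16}.$$

Since $k\ge s\sqrt{d/s}\ge s\log(d/s)$, this proves (11).

*Case 2: $A:=\sum_{s<i\le s+k}a_i\ge\beta_s/2$.* By (10), every term is at most $\theta_sg_s\le a:=4\beta_s/s$. Assign to the $k$ indices in this sum disjoint blocks of $\ell=\lfloor d/k\rfloor$ coordinates. Form $X$ by placing each $\theta_i$ at an independent uniform position in its block.

Let $I_i$ be the indicator that $X$ and $X'$ use the same position in block $i$. Testing against the vector with entries $g_i$ at the positions of $X$ gives $\|X-X'\|\ge A-\sum_ia_iI_i$. The $I_i$ are independent with mean $1/\ell$. Using Markov's inequality and $\ell^x-1\le x\ell$ for $x\in[0,1]$,

$$\mathbb P\Big(\sum_ia_iI_i\ge\frac A2\Big)\le\ell^{-A/(2a)}\prod_i\Big(1+\frac{\ell^{a_i/a}-1}{\ell}\Big)\le\exp\Big(-\frac Aa\Big(\frac{\log\ell}2-1\Big)\Big).$$

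Here $A/a\ge s/8$. Since $d/s\ge10^4$, we also have $\ell\ge0.98\sqrt{d/s}\ge98$, so $\frac12\log\ell-1\gtrsim\log(d/s)$. This proves (11). $\blacksquare$

### C.4 Proof of Corollary 5.4

Here $\Theta=B_p$ and $\mathcal G=B_{q'}$, where $1/q+1/q'=1$. Since $\theta_i^*\le s^{-1/p}$ for $i>s$, Hölder's inequality gives

$$\beta_s\le\max_{\theta\in B_p}\big\|(\theta_i^*)_{i>s}\big\|_q\le s^{-\alpha}.$$

Vectors that are constant on $2s$ coordinates give $\beta_s\ge\frac12(2s)^{-\alpha}\ge s^{-\alpha}/4$.

Apply Theorem 5.3 with $s=\lceil(40/\varepsilon)^{1/\alpha}\rceil$ for the upper bound and with $s=\lfloor(128\varepsilon)^{-1/\alpha}\rfloor$ for the lower bound. In the stated range, both values lie between $1$ and $C_\alpha\sqrt d$. For large $d$ they are therefore admissible and satisfy $\log(d/s)\asymp\log d$. $\blacksquare$
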